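\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\Expect}{\mathop{\mathbf{E}}}
\newcommand{\Prob}{\mathop{\mathbf{P}}}
\newcommand{\vol}{\operatorname{vol}}

\title{Conservation of Ordering Power:\\ An Uncertainty Principle for Fair Ordering and MEV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Maximal Extractable Value (MEV) arises because a validator can choose the order of transactions.
Fair ordering protocols try to remove this choice by aggregating the arrival times reported by several validators.
We determine how much of it they can remove.
Suppose that $n$ transactions are sent at once and reach $r$ validators with independent uniform delays.
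For an arbitrary, possibly randomized, protocol, let $nv$ be the expected number of pairs executed against their unanimous order of arrival.
Let $n\log q_j$ be the information that the executed order carries about the report of validator $j$, given the other reports.
We prove the uncertainty principle $(1+v)\,q_1\cdots q_r\geq n/K_r$, where $K_r$ depends only on $r$.
Every trade-off that it permits is attained, up to a factor depending only on $r$.
In particular, for fixed $r$, a protocol that respects unanimity can divide the $\log n!$ units of power of a monopolist among the validators but can reduce the total by only $O(n)$.
We deduce a Nyquist-type threshold for worst-case MEV.
For deterministic protocols that respect unanimity, we also bound the worst-case power of coalitions in committees of any size.
\end{abstract}

\section{Introduction}
A validator that builds a block of $n$ transactions picks one of $n!$ orderings.
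Trades, liquidations and other contracts pay different amounts under different orderings, so this choice is valuable~\cite{daian}.
A natural remedy is to take the choice away from any single party.
Each member of a committee reports when it received each transaction, and a public rule turns the reports into an ordering.

Reports of arrival times cannot be verified, however.
Each validator therefore keeps some control over the outcome.
The basic design question is whether a good rule can make the total amount of control much smaller than that of the monopolist it replaces.
We show that, for a committee of fixed size and a large block, it cannot do so while staying faithful to the order of arrival.

\paragraph{MEV Mitigation.}
Proposed rules include batch-order-fairness~\cite{aequitas,themis}, median timestamps~\cite{pompe} and ranked pairs~\cite{ramseyer,vafadar}.
Their known limitations concern particular fairness definitions or particular attacks.
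Condorcet cycles rule out following every majority~\cite{aequitas}, and an attacker can create such cycles on purpose~\cite{vafadar}.
Faulty validators obstruct exactly minimal batches~\cite{ramseyer}.
Recent impossibility results treat the number of replicas needed~\cite{pearl}, responses that overtake the transaction that caused them~\cite{causal}, and conflicting preferences of applications~\cite{canidio}.
Ramseyer and Goel~\cite{ramseyer} name a precise bound on the influence of colluding replicas as a desirable property of a rule.
We know of no earlier result that determines how many orderings every rule must leave to its validators.

\paragraph{Uncertainty Principles.}
Our starting point is the work of Chitra~\cite{chitra}.
That paper models a sequencing rule by the set $A\subset S_n$ of orderings it permits.
It measures unfairness by comparing the maximum of a payoff with its mean, as does~\cite{angeris}.
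It proposes that MEV obeys an uncertainty principle similar to the Nyquist--Shannon theorem, and it suggests that neither fair ordering nor an economic mechanism can handle all payoffs.
In that analysis the set $A$ is given and is assumed to have an intersection property.
This leaves open whether a well designed protocol could simply make the set available to each validator small.

We prove an uncertainty principle that constrains these sets themselves.
If $A_j$ is the set of orderings that validator $j$ can force on its own, its simplest form is
\begin{equation}\label{eq:intro}
|A_1|\,|A_2|\cdots|A_r|\;\geq\;\frac{n!}{(e^2r^{r+1})^{n}} .
\end{equation}
This holds for every deterministic rule that executes $a$ before $b$ whenever all $r$ validators report $a$ before $b$.
It holds with probability at least $1-re^{-n/r}$ when the reports are independent and uniform.
The sets $A_j$ thus cannot all be small, just as a function and its Fourier transform cannot both have small support.

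\paragraph{This Paper.}
We work with independent uniform network delays and prove the following.
\begin{itemize}
\item Every protocol, including a randomized one, obeys a product inequality between its errors and the powers of its validators (Claim~\ref{claim:main}).
No fairness axiom is assumed.
Inequality~\eqref{eq:intro} is the deterministic, error-free version (Claim~\ref{claim:sets}).
\item For simultaneously sent transactions, the product inequality is the only constraint, up to a factor depending on $r$.
If at least one error per transaction is allowed, we determine the least possible power of the strongest validator up to an absolute constant, for all $n$ and $r$ (Claim~\ref{claim:upper}).
\item Suppose that the transactions are sent simultaneously and that an $\epsilon$ fraction of pairs may be executed wrongly.
For payoffs that depend on the relative order of $d$ transactions, the optimal product of the validators' worst-case MEV ratios is $\Theta_r(\min\{d,1/\epsilon\})^d$ in geometric mean (Claim~\ref{claim:mev}).
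\item Under a deterministic rule that respects unanimity, some $k$ out of $N$ validators can, in the worst case, choose among $(n!)^{1/\lceil N/k\rceil-o(1)}$ orderings as $n\to\infty$.
For fixed $k<N$ the exponent is optimal if $k$ divides $N$ or $k\geq N/2$ (Claim~\ref{claim:coalition}).
\end{itemize}
Cited results are labeled as theorems and our results as claims.
All claims are proved in full in the appendices, and no result of~\cite{chitra} is used.

\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$.
For $\pi\in S_n$, $\pi(a)$ is the position at which transaction $a$ is executed.
For $x,z\in\reals^r$, $x<z$ means strict inequality in every coordinate, and $x^{-j}$ is $x$ with coordinate $j$ removed.
Logarithms are natural, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information~\cite{cover}.

\section{Background}\label{sec:background}
This section defines protocols, their errors and the power that they leave to validators.
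The set of transactions is fixed throughout, so we treat reordering and not insertion or censorship.

\subsection{Ordering Protocols}
There are $n$ transactions and $r\geq1$ validators.
Transaction $a$ is sent at a fixed time $t_a$ and reaches validator $j$ at time $x_a^j$.
The delays $x_a^j-t_a$ are independent and uniform on $(0,1)$.
The matrix $X=(x_a^j)$ is the \emph{profile}.
Its row $x_a$ is a point of the cube $C_a=(t_a,t_a+1)^r$.
Its column $X^j$ is the \emph{report} of validator $j$, and $X^{-j}$ denotes the other columns.

A strategic validator may submit any vector in $\prod_a(t_a,t_a+1)$ with distinct entries.
Our lower bounds thus use only reports that an honest validator could have made.

The \emph{congestion} is
\[
\kappa=\frac{n}{\vol\left(\bigcup_a C_a\right)} .
\]
If all $t_a$ lie in $[0,H]$, the union lies in the set swept out by the unit cube along the diagonal, so $\kappa\geq n/(1+rH)$.
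For a steady stream and fixed $r$, the congestion is therefore at least of the order of the number of transactions sent during one network delay.
A \emph{burst} is the case where every $t_a=0$.
In a burst $\kappa=n$, and the validators see independent uniformly random rankings.

A \emph{protocol} assigns to each profile a distribution $p(\cdot\mid X)$ on $S_n$, Borel measurably in $X$.
It may depend on the contents of the transactions.
It may also use a randomness beacon, bids, or any other input that is independent of the delays.

An \emph{inversion} is a pair $(a,b)$ with $\pi(a)<\pi(b)$ and $x_b<x_a$.
In words, $a$ is executed first although every validator reported $b$ first.
We set
\[
v=\frac1n\Expect[\text{number of inversions}].
\]
A protocol is \emph{unanimous} if it produces no inversion at any profile.
This is the Pareto axiom of social choice.

\subsection{Ordering Power}
For a deterministic protocol and a set $B$ of validators, let $A_B\subset S_n$ be the set of outputs that $B$ can produce by changing its own reports.
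This set depends on the reports outside $B$.
We write $A_j$ for $A_{\{j\}}$.
In social choice these are called option sets~\cite{barbera}.

Counting outcomes is the wrong measure for randomized protocols, since a uniform shuffle has $n!$ outcomes and gives nobody any control.
We define the \emph{power} of validator $j$ to be $q_j\geq1$, where
\[
n\log q_j=I(\pi;X^j\mid X^{-j})=\Expect\log\frac{p(\pi\mid X)}{p(\pi\mid X^{-j})} .
\]
One can read $q_j$ as the effective number of choices that validator $j$ has per transaction.
For a deterministic protocol the information is a conditional entropy, so
\begin{equation}\label{eq:q-vs-A}
n\log q_j\leq\Expect\log|A_j| .
\end{equation}

\subsection{Payoff Functions}\label{sec:payoffs}
An application usually sees only the relative order of its own transactions.
For a set $S$ of $d$ transactions, let $\pi_S$ be the order that $\pi$ induces on $S$.
A \emph{payoff on $S$} is a function $f:S_n\to[0,\infty)$ that depends only on $\pi_S$.
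It is a linear combination of products of $d$ indicators $\ones_{\pi(a)=i}$, so it has degree at most $d$ in the sense of~\cite{filmus}.
For instance, the event that a trade is sandwiched between two others is a payoff with $d=3$.
The event that $d$ trades push a price through a liquidation threshold is a payoff on those $d$ trades.

\paragraph{Fairness Functionals.}
Given the other reports, the MEV ratio of validator $j$ for the payoff $f$ is
\[
\Lambda_j(f)=\frac{\sup_Y\Expect[f(\pi)\mid X^j=Y,\,X^{-j}]}{\Expect[f(\pi)\mid X^{-j}]},
\]
where $Y$ ranges over reports.
This compares the best report with an honest one.
For a monopolist in a burst it equals $\max f/\Expect[f]$, the multiplicative fairness functional of~\cite{chitra}.
Let $\Lambda_j(S)$ be the supremum of $\Lambda_j(f)$ over payoffs on $S$ with a positive denominator.

A supremum can be large because of outcomes that almost never occur.
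We therefore also consider the \emph{realized return}
\[
R_j(S)=\frac{p(\pi_S\mid X)}{p(\pi_S\mid X^{-j})} .
\]
This is the return of a Kelly bettor~\cite{kelly} who knows $X$ and bets on $\pi_S$ at odds that are fair given $X^{-j}$.
Taking $Y=X^j$ and letting $f$ be the indicator of the realized order shows that $R_j(S)\leq\Lambda_j(S)$ almost surely.

\subsection{Projections and Linear Extensions}
We use two classical inequalities.
The first drives all of our lower bounds.

\begin{theorem}[Loomis, Whitney~\cite{lw}]\label{thm:lw}
Let $r\geq2$, let $G\subset\reals^r$ be a finite union of bounded boxes, and let $G_j=\{z^{-j}:z\in G\}$.
Then $\vol(G)^{r-1}\leq\prod_{j=1}^r\vol_{r-1}(G_j)$.
\end{theorem}

The second is needed only for one upper bound.
For $\sigma,\tau\in S_n$, let $L(\sigma,\tau)$ be the set of orderings that agree with $\sigma$ and $\tau$ on every pair on which these two agree.
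Let $\bar\sigma$ be the reverse of $\sigma$.

\begin{theorem}[Sidorenko~\cite{sidorenko}]\label{thm:sid}
For all $\sigma,\tau\in S_n$ we have $|L(\sigma,\tau)|\,|L(\bar\sigma,\tau)|\geq n!$.
\end{theorem}

\paragraph{Relationship to Social Choice.}
Arrow's theorem~\cite{arrow} derives a dictator from unanimity and independence of irrelevant alternatives.
Its quantitative versions~\cite{kalai,mossel,falik} retain an exact or approximate independence axiom.
We assume none.
There need not be a dictator then, but~\eqref{eq:intro} says that a fixed number of voters together hold almost as much unilateral power as one.

\section{Main Results}\label{sec:results}
We first state the uncertainty principle and then give protocols that match it.

\paragraph{Lower Bound.}
Let $K_r=30r(4r)^r$.

\begin{claim}\label{claim:main}
In the model of \S\ref{sec:background}, every protocol satisfies
\begin{equation}\label{eq:main}
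(1+v)\,q_1q_2\cdots q_r\;\geq\;\frac{\kappa}{K_r} .
\end{equation}
If $v=0$, then $q_1\cdots q_r\geq\kappa/(er^{r+1})$.
\end{claim}

For a unanimous protocol in a burst, this reads
\[
\sum_{j=1}^r I(\pi;X^j\mid X^{-j})\;\geq\;\log n!-O_r(n).
\]
The left side is exactly $\log n!$ for a monopolist.
This is the sense in which ordering power is conserved.
For deterministic protocols the bound holds at almost all profiles, and not only on average.

\begin{claim}\label{claim:sets}
For every deterministic unanimous protocol, with probability at least $1-re^{-n/r}$ over the profile,
\[
|A_1|\cdots|A_r|\;\geq\;\left(\frac{\kappa}{e^2r^{r+1}}\right)^{n}.
\]
\end{claim}

The usual way to bound a sum of influences from below is the inequality $\sum_jI(\pi;X^j\mid X^{-j})\geq I(\pi;X)$.
Here it loses a factor of $r$.
The protocol of Claim~\ref{claim:upper}(b) with $\bar v=1$ has only $O_r(n^{1/r})^n$ possible outputs in total.
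The content of Claim~\ref{claim:main} is that, when the output carries this little information, \emph{every} validator must control nearly all of it.

We sketch the argument for $v=0$ and give the full proof in Appendix~\ref{app:main}.
Assign each point $z\in\reals^r$ to the transaction that is executed last among those with $x_a<z$.
Let $V_a$ be the volume assigned to $a$ within $C_a$.
These regions are disjoint, so $V_a$ is at most $1/\kappa$ on average.
Now fix the transactions executed after $a$ and move $x_a$.
The rate at which $V_a$ changes in direction $j$ is at least the $j$th projection of the region.
Theorem~\ref{thm:lw} then gives
\[
\prod_{j=1}^r\left|\frac{\partial\, V_a^{1/r}}{\partial x_a^j}\right|\geq r^{-r}.
\]
An observer who sees $\pi$ and $X^{-j}$ knows that $V_a$ is small.
Working backwards from the last transaction, the observer can use this to locate each $x_a^j$.
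The displayed inequality says that the $r$ precisions obtained in this way multiply to $\Omega_r(\kappa)$.

The product of partial derivatives was suggested by the Hamilton--Jacobi equation for nondominated sorting~\cite{calder}.
The closest geometric result that we know is the projection inequality for antichains~\cite{engel}, which bounds the size of one antichain by the sum of its projections.

\paragraph{Upper Bound.}
In a burst, inequality~\eqref{eq:main} is essentially the only constraint.

\begin{claim}\label{claim:upper}
Consider a burst.
\begin{enumerate}
\item[(a)] Let $\bar v\geq0$ and $\bar q_1,\ldots,\bar q_r\geq1$ satisfy $(1+\bar v)\bar q_1\cdots\bar q_r\geq2^{r+1}n$.
Then some deterministic protocol has $v\leq\bar v$ and $q_j\leq\bar q_j$ for all $j$.
\item[(b)] For all $n$, $r$ and $\bar v\geq1$, the infimum $q^\star$ of $\max_jq_j$ over protocols with $v\leq\bar v$ satisfies
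\[
\max\left\{1,\ \frac{1}{240\,r}\left(\frac n{\bar v}\right)^{1/r}\right\}\;\leq\;q^\star\;\leq\;2+\frac er\left(\frac n{\bar v}\right)^{1/r}.
\]
The upper bound is achieved by sorting on a rounded mean of the timestamps.
\end{enumerate}
\end{claim}

The protocol in (a) lets the validators take turns cutting the current batches into smaller ones.
Part (b) shows that the factor $r^r$ in $K_r$ is necessary, up to a factor exponential in $r$.
Because of this factor, Claim~\ref{claim:main} is informative only when $r\log r$ is at most of order $\log\kappa$.
Larger committees are handled in \S\ref{sec:fair} by grouping validators.

\paragraph{Examples.}
In a burst, a monopolist has $v=0$, $q_1=(n!)^{1/n}$ and $q_j=1$ for $j>1$.
A uniform shuffle has every $q_j=1$ and $v=(n-1)/2^{r+1}$.
These opposite designs both meet~\eqref{eq:main} up to a factor depending on $r$.

Sorting by median timestamp is unanimous, and so is ranked pairs~\cite{ramseyer}.
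In a burst, each of them therefore leaves some validator a power of at least $n^{1/r}/(er)$.
Batch-order-fair protocols may invert unanimous pairs inside a batch~\cite{vafadar}.
Claim~\ref{claim:main} bounds how much power they can remove by doing so.

\subsection{Implications for MEV}
Ordering power might be harmless if it affected only features of the ordering that no application sees.
The next claim rules this out.

\begin{claim}\label{claim:mev}
Consider a burst, and let $1\leq d\leq n$ and $0<\epsilon\leq1$.
\begin{enumerate}
\item[(a)] For every unanimous protocol and every set $S$ of $d$ transactions,
\[
\Expect\log\prod_{j=1}^r\Lambda_j(S)\;\geq\;\Expect\log\prod_{j=1}^rR_j(S)\;\geq\;d\log\frac{d}{er^{r+1}} .
\]
\item[(b)] For every protocol with at most $\epsilon\binom n2$ expected inversions, and for $S$ uniformly random of size $d$,
\[
\Expect\log\prod_{j=1}^r\Lambda_j(S)\;\geq\;\Expect\log\prod_{j=1}^rR_j(S)\;\geq\;d\log\frac{\min\{d,1/\epsilon\}}{2K_r} .
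\]
\item[(c)] There is a protocol with at most $\epsilon\binom n2$ expected inversions, not depending on $d$, such that $\prod_j\Lambda_j(S)\leq\min\{d,\lceil1/\epsilon\rceil\}^d$ at every profile and for every $S$ of size $d$.
\end{enumerate}
\end{claim}

This is a sampling theorem of the kind proposed in~\cite{chitra}, with $1/\epsilon$ as the sampling rate.
A monopolist has $\prod_j\Lambda_j(S)=d!$.
For $d\leq1/\epsilon$, no protocol improves on this by more than a factor $O_r(1)^d$.
For $d>1/\epsilon$, the best possible ratio per transaction levels off at $\Theta_r(1/\epsilon)$.

The claim concerns worst-case payoffs and does not say that a given contract is exploitable.
It says that a better guarantee must restrict the payoffs or give up accuracy in the order of arrival.
Application-specific rules such as that of Ferreira and Parkes~\cite{ferreira} do both.

\subsection{Implications for Fair Ordering}\label{sec:fair}
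Deployed committees can be large, and the usual adversary controls a fraction of their members.
For a burst with $N$ validators, define
\[
M(n,N,k)=\min_{\text{protocols}}\ \max_{\text{profiles}}\ \max_{|B|\leq k}|A_B| ,
\]
where the minimum is over deterministic unanimous protocols.

\begin{claim}\label{claim:coalition}
Let $1\leq k<N$ and $r=\lceil N/k\rceil$. Then
\[
\frac{n^{1/r}}{er}\;\leq\;M(n,N,k)^{1/n}\;\leq\;\min\left\{\lceil n^{1/N}\rceil^{k},\ 96\sqrt n\right\}.
\]
In particular, if $N$ and $k$ are fixed and either $k$ divides $N$ or $k\geq N/2$, then $M(n,N,k)=(n!)^{1/r+o(1)}$ as $n\to\infty$.
\end{claim}

The lower bound depends only on the fraction $k/N$, so enlarging the committee does not weaken it.
For example, let $n=1000$ and let $N$ be any multiple of three.
Then at some profile a third of the committee can choose among more than $2^{290}$ orderings.
In the other direction, a single validator outside the coalition is enough to reduce $n!$ choices to about $\sqrt{n!}$.
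The protocol that achieves this is an existence result, and we do not claim that it is efficient.

\section{Conclusion}
We proved a trade-off, valid for all protocols under independent uniform delays, between fidelity to the order of arrival and the power of validators.
For a burst and a fixed committee it is tight at every error rate and for every division of power.
A designer who insists on unanimity can decide who holds the ordering power, but to leading order cannot reduce its total.

Some questions remain open.
We have not found the optimal coalition exponent when $k<N/2$ does not divide $N$.
For the common setting $N=3k+1$, it lies between $1/4$ and $k/N$.
We also do not know the worst-case power of a single validator in a committee much larger than $\log n$.
Finally, it would be useful to turn the bounds into monetary ones for specific contracts, and to allow insertion and censorship.

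\appendix
\section{Proof of Claim~\ref{claim:main}}\label{app:main}
Call a measurable function $Q_j(X,\pi)\geq0$ a \emph{predictor} for validator $j$ if
\[
\int Q_j(X,\pi)\,dX^j\leq1\qquad\text{for all }X^{-j}\text{ and }\pi ,
\]
where the integral is over $\prod_a(t_a,t_a+1)$.
The report $X^j$ has density $1$ on this set and is independent of $X^{-j}$.
Hence
\[
\Expect\left[Q_j(X,\pi)\,\frac{p(\pi\mid X^{-j})}{p(\pi\mid X)}\right]
\leq\Expect\left[\sum_{\sigma\in S_n}p(\sigma\mid X^{-j})\int Q_j(X,\sigma)\,dX^j\right]\leq1 ,
\]
and Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
n\log q_j\geq\Expect\log Q_j(X,\pi).
\end{equation}
The right side is well defined in $[-\infty,\infty)$ because $\Expect Q_j\leq n!$.
It remains to construct predictors whose product is large.

\paragraph{Regions.}
Fix $\pi$ and a profile $X$ with distinct entries in each column.
For a transaction $a$, a point $z\in\reals^r$ and an integer $\ell\geq1$, define
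\[
T_a(z)=|\{b:\pi(b)>\pi(a),\ x_b<z\}|,
\qquad
D_{a,\ell}=\{z\in C_a:T_a(z)<\ell\}.
\]
These depend only on $\pi$ and on the rows of the transactions executed after $a$.
The number of inversions is $\sum_aT_a(x_a)$.
The set $D_{a,\ell}$ is a finite union of boxes.
It is closed under decreasing coordinates within $C_a$, since $T_a$ is nondecreasing.
For $x\in C_a$ let
\begin{align*}
G_{a,\ell}(x)&=\{z\in D_{a,\ell}:z>x\},\qquad V_{a,\ell}(x)=\vol(G_{a,\ell}(x)),\\
W^j_{a,\ell}(x)&=\vol_{r-1}\{z^{-j}:z\in D_{a,\ell},\ z^j=x^j,\ z^{-j}>x^{-j}\}.
\end{align*}
For $r=1$, $W^1_{a,\ell}$ is the indicator of $D_{a,\ell}$.
We need four facts.

\begin{enumerate}
\item[(i)] \emph{If $T_a(x_a)<\ell$, then $V_{a,\ell}(x_a)>0$.}
The entries of each column are distinct, so $T_a$ is constant near $x_a$, and $C_a$ is open.

\item[(ii)] \emph{For every $\ell$ we have $\sum_aV_{a,\ell}(x_a)\leq\ell n/\kappa$.}
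Fix $z$.
If $z\in G_{a,\ell}(x_a)$, then $a$ belongs to $\{b:x_b<z\}$ and fewer than $\ell$ members of this set are executed after $a$.
At most $\ell$ transactions have this property.
So the regions cover each point of $\bigcup_aC_a$ at most $\ell$ times, and this union has volume $n/\kappa$.

\item[(iii)] \emph{If $V_{a,\ell}(x)>0$, then $\prod_jW^j_{a,\ell}(x)\geq V_{a,\ell}(x)^{r-1}$.}
Take $z\in G_{a,\ell}(x)$ and lower its $j$th coordinate to $x^j$.
The new point is still in $D_{a,\ell}$.
So the $j$th projection of $G_{a,\ell}(x)$ has volume at most $W^j_{a,\ell}(x)$, and Theorem~\ref{thm:lw} applies.
For $r=1$ both sides equal $1$.

\item[(iv)] \emph{Let $\rho$ be a probability density on $(0,\infty)$, and set $\rho(0)=0$. For every $x^{-j}$,}
\[
\int_{t_a}^{t_a+1}\rho(V_{a,\ell}(x))\,W^j_{a,\ell}(x)\,dx^j\leq1 .
\]
By Fubini's theorem, $V_{a,\ell}(x)$ is the integral of $W^j_{a,\ell}$ along coordinate $j$ from $x^j$ to $t_a+1$.
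So $V_{a,\ell}$ is continuous, nonincreasing and piecewise linear in $x^j$, with slope $-W^j_{a,\ell}$.
The substitution $u=V_{a,\ell}(x)$ turns the integral into an integral of $\rho$ over an interval.
\end{enumerate}

\paragraph{One transaction.}
For $\theta>0$ we use the gamma density
\[
\rho_\theta(u)=\frac{u^{1/r-1}e^{-u/\theta}}{\Gamma(1/r)\,\theta^{1/r}}\qquad(u>0),
\]
and we set
\[
g^j_{a,\ell,\theta}=\rho_\theta(V_{a,\ell}(x_a))\,W^j_{a,\ell}(x_a).
\]
In the product over $j$, the factor $V_{a,\ell}(x_a)^{1-r}$ from the densities is cancelled by (iii).
Also $\Gamma(1/r)=r\,\Gamma(1+1/r)\leq r$.
So by (i), whenever $T_a(x_a)<\ell$,
\begin{equation}\label{eq:one}
\prod_{j=1}^rg^j_{a,\ell,\theta}\;\geq\;\frac{1}{r^r\theta}\exp\left(-\frac{r\,V_{a,\ell}(x_a)}{\theta}\right).
\end{equation}

Suppose that each $g^j_a$ is a convex combination, with constant weights, of functions $g^j_{a,\ell,\theta}$.
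Then $Q_j=\prod_ag^j_a$ is a predictor.
To see this, fix $\pi$ and $X^{-j}$ and integrate the variables $x_a^j$ in order of execution.
The variable of the first transaction occurs only in its own factor, which integrates to at most $1$ by (iv).
Once this factor is removed, the same is true of the second transaction, and so on.

\paragraph{No inversions.}
Let $Q_j^0=\prod_ag^j_{a,1,r/\kappa}$.
If $(X,\pi)$ has no inversion, then $T_a(x_a)=0$ for all $a$.
So~\eqref{eq:one} and (ii) give
\begin{equation}\label{eq:pointwise}
\prod_{j=1}^rQ_j^0(X,\pi)\geq\left(\frac{\kappa}{r^{r+1}}\right)^n\exp\left(-\kappa\sum_aV_{a,1}(x_a)\right)\geq\left(\frac{\kappa}{er^{r+1}}\right)^n .
\end{equation}
If $v=0$ this holds almost surely.
Summing~\eqref{eq:gibbs} over $j$ proves the second statement of the claim.

\paragraph{The general case.}
Let $\ell_0=\lfloor v\rfloor+1$.
For integers $s\geq0$ put $\ell_s=2^s\ell_0$ and $\theta_s=4^sr\ell_0/\kappa$.
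We use the predictors
\[
Q_j=\prod_a\ \sum_{s\geq0}2^{-s-1}g^j_{a,\ell_s,\theta_s}.
\]
Let $s(a)$ be the least $s$ with $T_a(x_a)<\ell_s$.
If $s(a)\geq1$, then $T_a(x_a)\geq2^{s(a)-1}\ell_0\geq s(a)\ell_0$.
Therefore
\begin{equation}\label{eq:levels}
\Expect\sum_as(a)\leq\frac{nv}{\ell_0}\leq n .
\end{equation}
Applying (ii) once for each $s$ gives
\[
\sum_a\frac{r\,V_{a,\ell_{s(a)}}(x_a)}{\theta_{s(a)}}\leq\sum_{s\geq0}\frac r{\theta_s}\cdot\frac{\ell_sn}\kappa=n\sum_{s\geq0}2^{-s}=2n .
\]
In the factor of $Q_j$ belonging to $a$, keep only the term $s=s(a)$.
Then~\eqref{eq:one} gives
\begin{align*}
\sum_{j=1}^r\log Q_j
&\geq-2n-\sum_a\left(r(s(a)+1)\log2+\log\frac{4^{s(a)}r^{r+1}\ell_0}{\kappa}\right)\\
&=n\log\frac{\kappa}{e^2r(2r)^r\ell_0}-(r+2)(\log2)\sum_as(a).
\end{align*}
Taking expectations and using~\eqref{eq:gibbs} and~\eqref{eq:levels}, we obtain
\[
q_1\cdots q_r\geq\frac{\kappa}{4e^2r(4r)^r\ell_0}.
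\]
Since $4e^2<30$ and $\ell_0\leq1+v$, this proves~\eqref{eq:main}. \qed

\section{Proof of Claim~\ref{claim:sets}}
Let $F(X)$ be the output of the protocol, and let $Q_j^0$ be as in Appendix~\ref{app:main}.
For fixed $X^{-j}$ the output always lies in $A_j$, so
\[
\int Q_j^0(X,F(X))\,dX^j\leq\sum_{\sigma\in A_j}\int Q_j^0(X,\sigma)\,dX^j\leq|A_j| .
\]
By Markov's inequality, the event $Q_j^0(X,F(X))>e^{n/r}|A_j|$ has probability at most $e^{-n/r}$.
Outside the union of these $r$ events,
\[
\prod_j|A_j|\geq e^{-n}\prod_jQ_j^0(X,F(X)).
\]
The claim now follows from~\eqref{eq:pointwise}. \qed

\section{Proof of Claim~\ref{claim:upper}}\label{app:upper}
\paragraph{Part (a).}
Given positive integers $m_1,\ldots,m_r$ with product $m$, define the \emph{cascade} as follows.
Start with one batch containing all transactions.
For $j=1,\ldots,r$, sort each current batch by the report of validator $j$.
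Replace the batch, in place, by $m_j$ consecutive and possibly empty batches whose sizes differ by at most one, with the larger ones first.
At the end, execute the batches in order and sort each one by transaction index.

Two transactions in different final batches were separated according to the report of some validator.
They therefore do not form an inversion.
Final batches have size at most $\lceil n/m\rceil$.
So $1+v\leq\lceil n/m\rceil$, and the cascade is unanimous if $m\geq n$.

Validator $j$ affects the outcome only by giving each transaction a label in $[m_j]$, namely the index of its new batch within its old one.
The labels given by a coalition $B$, together with the reports outside $B$, determine the output.
Hence
\begin{equation}\label{eq:cascade}
|A_B|\leq\prod_{j\in B}m_j^n ,
\end{equation}
and $q_j\leq m_j$ by~\eqref{eq:q-vs-A}.

Now take $m_j=\lfloor\bar q_j\rfloor\geq\bar q_j/2$.
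The hypothesis gives $n/m\leq(1+\bar v)/2$.
Since $\lceil y/2\rceil\leq y$ for $y\geq1$, we get $v\leq\bar v$.

\paragraph{Part (b).}
If $v\leq\bar v$, then $1+v\leq2\bar v$.
Claim~\ref{claim:main} and the inequality $60r\leq60^r$ give
\[
\max_jq_j\geq\frac1{4r}\left(\frac{n}{60r\bar v}\right)^{1/r}\geq\frac1{240\,r}\left(\frac n{\bar v}\right)^{1/r}.
\]
Also $q_j\geq1$ always.

For the upper bound, let $m=\lceil(n/(r!\,\bar v))^{1/r}\rceil$.
Sort the transactions by the score $y_a=\lfloor m\sum_jx_a^j\rfloor$, breaking ties by index.
An inversion $(a,b)$ has $y_a\leq y_b$ because $a$ is executed first, and $y_b\leq y_a$ because $x_b<x_a$.
So $x_a-x_b$ lies in the simplex $\{u>0:\sum_ju^j<1/m\}$, whose volume is $1/(r!\,m^r)$.
It follows that $v\leq n/(r!\,m^r)\leq\bar v$.

Given $X^{-j}$, each score takes at most $m+1$ values, so $|A_j|\leq(m+1)^n$.
By~\eqref{eq:q-vs-A} and $r!\geq(r/e)^r$,
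\[
q_j\leq m+1\leq2+\frac er\left(\frac n{\bar v}\right)^{1/r}.
\]
This proves the claim. \qed

\section{Proof of Claim~\ref{claim:mev}}
We saw in \S\ref{sec:payoffs} that $\Lambda_j(S)\geq R_j(S)$ almost surely.
Fix $S$, and let $X_S$ consist of the rows of $X$ indexed by $S$.
The conditional law of $\pi_S$ given $X_S$ is a randomized protocol for a burst of $d$ transactions.
Let $v_S$ be its expected number of inversions divided by $d$.
The columns of $X$ are independent, so
\begin{align*}
\Expect\log R_j(S)&=I(\pi_S;X^j\mid X^{-j})=I(\pi_S,X^{-j};X^j)\\
&\geq I(\pi_S,X_S^{-j};X_S^j)=I(\pi_S;X_S^j\mid X_S^{-j}).
\end{align*}
The last quantity is $d$ times the logarithm of the power of validator $j$ in the smaller protocol.

If the original protocol is unanimous, then $v_S=0$.
The second statement of Claim~\ref{claim:main}, with $\kappa=d$, gives (a).

In general, Claim~\ref{claim:main} gives
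\[
\sum_j\Expect\log R_j(S)\geq d\log\frac{d}{K_r(1+v_S)} .
\]
Under the hypothesis of (b), a random $S$ contains at most $\epsilon\binom d2$ inversions in expectation.
So the average of $v_S$ is at most $\epsilon d/2$.
The right side above is convex and decreasing in $v_S$, and $d/(1+\epsilon d/2)\geq\frac12\min\{d,1/\epsilon\}$.
Jensen's inequality now gives (b).

For (c), let $m=\lceil1/\epsilon\rceil$.
Sort by the label $\lceil mx_a^1\rceil\in[m]$ and break ties uniformly at random.
A pair can be inverted only if its labels agree, which has probability $1/m\leq\epsilon$.
Validators $j\geq2$ are ignored, so $\Lambda_j(S)=1$ for them.
Given $X$, the law of $\pi_S$ depends only on the labels of $S$.
Each label vector has probability $m^{-d}$ under an honest report, so $\Lambda_1(S)\leq m^d$.
Under an honest report $\pi_S$ is also uniformly distributed, so $\Lambda_1(S)\leq d!\leq d^d$. \qed

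\section{Proof of Claim~\ref{claim:coalition}}
\paragraph{Lower bound.}
Partition the validators into $r$ nonempty groups $B_1,\ldots,B_r$ of size at most $k$.
Restrict a given protocol to profiles in which all members of a group submit the same report.
This is a deterministic unanimous protocol with $r$ validators, and its option sets satisfy $A_j\subset A_{B_j}$.
By Claim~\ref{claim:main} and~\eqref{eq:q-vs-A}, there are a group and a profile with
\[
|A_{B_j}|^{1/n}\geq\left(\frac{n}{er^{r+1}}\right)^{1/r}\geq\frac{n^{1/r}}{er},
\]
where we used $er\leq e^r$.

\paragraph{First upper bound.}
Run the cascade of Appendix~\ref{app:upper} on all $N$ validators with $m_j=\lceil n^{1/N}\rceil$.
It is unanimous, and~\eqref{eq:cascade} gives $|A_B|\leq\lceil n^{1/N}\rceil^{kn}$ whenever $|B|\leq k$.

\paragraph{Second upper bound.}
Let $Z=\sum_{\sigma}1/|L(\sigma,\tau)|$.
By relabeling, $Z$ does not depend on $\tau$.
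The term $\sigma=\tau$ shows that $Z\geq1$.
For independent uniform $\sigma$ and $\tau$, Theorem~\ref{thm:sid} and symmetry give
\[
Z\leq\Expect|L(\sigma,\tau)|=n!\,\Prob[\mathrm{id}\in L(\sigma,\tau)].
\]
The order of growth of this expectation is known~\cite{brightwell}, and we include a short estimate.

Generate $\sigma$ and $\tau$ from independent uniform points $x_1,\ldots,x_n$ in the unit square.
The event $\mathrm{id}\in L(\sigma,\tau)$ says that no $a<b$ has $x_b<x_a$.
Cut the square into $m^2$ equal cells, where $m=\lfloor\sqrt n\rfloor\geq\sqrt n/2$.
Group the cells into the $2m-1$ diagonals of slope one.
On the event, the points on each diagonal visit its cells in nondecreasing order.
So the sequence of cells is determined by the diagonal of each point and the number of points in each cell.
This leaves at most $(2m)^n2^{n+m^2}\leq(8m)^n$ sequences, each of probability $m^{-2n}$.
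Therefore
\[
Z\leq n!\,(8/m)^n\leq(16\sqrt n)^n .
\]

Next we fix priorities on orderings, in the manner of min-wise hashing~\cite{broder}.
Let $U_\pi$, for $\pi\in S_n$, be independent and uniform on $[0,1]$, and let $\lambda=2\log n!+2$.
With positive probability the $U_\pi$ are distinct and both of the following hold.
\begin{enumerate}
\item[(1)] For all $\sigma$ and $\tau$, $\ \min_{\pi\in L(\sigma,\tau)}U_\pi\leq\lambda/|L(\sigma,\tau)|$.
\item[(2)] For all $\tau$, the number $Y_\tau$ of $\sigma$ with $U_\sigma\leq\lambda/|L(\sigma,\tau)|$ is at most $3\lambda Z$.
\end{enumerate}
Indeed, (1) fails for a given pair with probability at most $e^{-\lambda}$.
The variable $Y_\tau$ is a sum of independent indicators with mean at most $\lambda Z$, so $\Expect e^{Y_\tau}\leq e^{(e-1)\lambda Z}$.
Thus (2) fails for a given $\tau$ with probability at most $e^{-(4-e)\lambda Z}\leq e^{-\lambda}$.
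The total failure probability is at most $2(n!)^2e^{-\lambda}=2e^{-2}<1$.

Fix such priorities.
The protocol outputs the inversion-free ordering with the least $U_\pi$.
Inversion-free orderings exist, since the ranking of any validator is one.
As $k<N$, some validator is outside the coalition $B$, and we let $\tau$ be its ranking.
Suppose that $B$ can force the output $\sigma$.
At the resulting profile, both $\sigma$ and $\tau$ respect every unanimous pair.
So every ordering in $L(\sigma,\tau)$ is inversion-free, and $\sigma$ has the least priority among them.
By (1), $\sigma$ is counted by $Y_\tau$.
By (2),
\[
|A_B|\leq3\lambda Z\leq6n^2(16\sqrt n)^n\leq(96\sqrt n)^n .
\]

Finally, fix $N$ and $k$.
If $k$ divides $N$, the first upper bound on $M(n,N,k)^{1/n}$ is $O(n^{1/r})$.
If $k\geq N/2$, then $r=2$ and the second upper bound is $O(n^{1/r})$.
Together with the lower bound, this gives $M(n,N,k)=(n!)^{1/r+o(1)}$ in both cases. \qed

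\end{document}
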